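# Dual Representation of Quasiconvex Maps without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frittelli and Maggis represented monotone, quasiconvex, regular and weakly lower semicontinuous maps between lattices of random variables by means of conditional expectations. We remove regularity by taking positive order continuous operators as dual variables. On every lattice of their class, a map is represented by the left continuous version of its dual function if and only if it is monotone, quasiconvex and has a closed epigraph (for the absolute weak topology and convergence in probability). For monotone quasiconvex maps on $L^p$, $1\le p\le\infty$, closedness amounts to continuity from below. For regular maps we recover their theorem. We then remove semicontinuity as well. On $L^p$ over a separable probability space, and for regular maps on any Banach function space, the representation holds if and only if the map is monotone and its lower level sets are evenly convex in the ordinary sense. Three examples show that, without regularity, one cannot dispense with the operators, with monotonicity or, in the second result, with separability.

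**Keywords:** quasiconvex maps, dual representation, positive operators, evenly convex sets, dynamic risk measures.

## 1 Introduction

The study of functions with convex lower level sets goes back to de Finetti and Fenchel. In the theory of risk, this property says that diversifying cannot make a position worse than its worst component. The duality theory is due to Penot and Volle [PV90], and its basic formula is the following.

**Theorem 1 ([Vo98]).** *For a lower semicontinuous quasiconvex function $f:L\to[-\infty,\infty]$ on a locally convex space with dual $L'$,*
$$f(X)=\sup_{X'\in L'}\ \inf\{f(\xi)\mid X'(\xi)\ge X'(X)\}.$$

The formula holds exactly when the lower level sets are *evenly convex*, that is, intersections of open half spaces; see [PV90], [CMMM11].

Frittelli and Maggis [FM10], [FM11, Theorem 8] proved a conditional version. Let $\pi$ send a lattice $L$ of random variables to $\mathcal G$-measurable random variables. If $\pi$ is monotone, conditionally quasiconvex, weakly lower semicontinuous and regular, then
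$$\pi(X)=\sup_{Q\in L^*\cap\mathcal P}K(X,Q),\qquad K(X,Q):=\inf_{\xi\in L}\{\pi(\xi)\mid E_Q[\xi|\mathcal G]\ge_Q E_Q[X|\mathcal G]\}.\tag{1}$$
Regularity means that on each $G\in\mathcal G$ the value $\pi(X)$ depends only on $X\mathbf 1_G$.

The later extensions known to us work with $L^0$-modules [FKV09]. In [FM14a, Theorem 17] semicontinuity is weakened to conditional even quasiconvexity, and complete dualities are proved in [FM14b] and [BCDK16]. These results keep regularity, and they require a domain closed under countable concatenations, which $L^p$ in general is not. Drapeau, Jamneshan and Kupper [DJK19] do not assume regularity. They treat convex maps, however, under a stable semicontinuity condition that fails even for the identity of $L^2$ [DJK19, Remark 2.6].

We consider instead the formula
$$\pi(X)=\sup_{T\in\mathcal T}R(TX,T),\tag{2}$$
where $\mathcal T$ consists of positive order continuous operators $L\to L^1_{\mathcal G}$ and $R$ is the dual function defined in (4) below. We obtain the following.

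* **Regularity can be removed** (Theorem 4). On every lattice allowed in [FM11], (2) holds for monotone quasiconvex maps with closed epigraph. Quasiconvexity is needed only for constant weights. These three conditions are also necessary for the left continuous form of (2).
* **The result contains (1)** (Propositions 5 and 7). For regular monotone quasiconvex maps, closedness is weak lower semicontinuity, and (2) reduces to (1). For monotone quasiconvex maps on $L^p$, regular or not, closedness is continuity from below.
* **The scalar criterion is exact** (Theorem 6). On $L^p$, $1\le p\le\infty$, over a separable probability space, (2) holds if and only if $\pi$ is monotone with evenly convex lower level sets. The same is true for regular maps on every Banach function space. In both cases we also characterize attainment of the supremum.

Here are two monotone, quasiconvex maps on $L^\infty$, continuous from below, that are in general not regular.

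1. *Certainty equivalents in Markov models.* Take $\mathcal G=\mathcal F$ and $\pi(X)(\omega)=\ell^{-1}\big(\int\ell(X)\,dk(\omega,\cdot)\big)$. Here $\ell$ is a convex, strictly increasing loss function and $k$ is a transition kernel with $\mathbb Pk\ll\mathbb P$. The value at a state depends on the payoff at other states.
2. *Worst risk along a path.* Take $\pi(X)=\sup_t\pi_t(X)$, where each $\pi_t$ has these three properties and takes $\mathcal F_t$-measurable values. Even if every $\pi_t$ is regular for $\mathcal F_t$, the supremum need not be regular for $\bigvee_t\mathcal F_t$.

The proof of (1) in [FM11] approximates $\pi$ along finite partitions and pastes random variables together by regularity. We replace pasting by taking minima: by monotonicity, $\xi_1\wedge\xi_2$ is acceptable wherever $\xi_1$ or $\xi_2$ is. This gives a lower bound for a sublinear functional on $L$-valued step functions, and the Hahn–Banach theorem then produces the operator.

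Several ingredients are borrowed. Step functions are used in [DJK19]. Our sublinear functional is modelled on the duality for measures with given marginals [St65]. Passing from a level set to a convex cash additive function is a device of [DK13]. The use of tangent cones and separability to obtain even separation follows the scalar theory of [Kl68] and [DM02].

Section 2 contains the setting and the results, and Section 3 the separation lemmas. The proofs are in Section 4 and the examples in the Appendix.

## 2 The dual representation

Fix $(\Omega,\mathcal F,\mathbb P)$ and a sigma algebra $\mathcal G\subseteq\mathcal F$, possibly equal to $\mathcal F$. Let $\bar L^0_{\mathcal G}$ denote the $\mathcal G$-measurable random variables with values in $[-\infty,\infty]$. Relations hold almost surely. Suprema, infima, unions and intersections of families are essential ones. For $V\in\bar L^0_{\mathcal G}$ and $B\in\mathcal G$, we write $V|_B$ for the random variable equal to $V$ on $B$ and to $+\infty$ elsewhere.

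**Standing assumptions.** $L\subseteq L^0_{\mathcal F}$ is a vector sublattice such that $\xi\mathbf 1_A\in L$ for all $\xi\in L$ and $A\in\mathcal F$. The space
$$L^*:=\{Z\in L^1_{\mathcal F}\mid Z\xi\in L^1_{\mathcal F}\text{ for all }\xi\in L\}$$
is not $\{0\}$.

The lattices of [FM11] satisfy these assumptions, and for them $L^*$ is the order continuous dual. Write $\sigma=\sigma(L,L^*)$, and let $|\sigma|$ be the topology of the seminorms $E[Z|\xi|]$, $Z\in L^*_+$. Let $\mathcal P$ be the set of probabilities $Q\ll\mathbb P$, identified with their densities.

The Hahn–Banach theorem in $L^1(Z\,d\mathbb P)$ gives the following fact.

**(D)** If $f$ is linear on $L$ and $|f(\xi)|\le E[Z|\xi|]$ for some $Z\in L^*_+$, then $f=E[Z'\,\cdot\,]$ with $Z'\in L^*$. If $f$ is positive, one may take $Z'\ge0$.

In particular, a convex set $C$ has the same closure $\operatorname{cl}C$ for $\sigma$ and for $|\sigma|$. We call $C\subseteq L$ *evenly convex* if for each $X\notin C$ there is $Z\in L^*$ with $E[Z\xi]<E[ZX]$ for all $\xi\in C$.

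**Definition 2.** For a map $\pi:L\to\bar L^0_{\mathcal G}$ we consider these properties.

* **(MON)** $X\le X'$ implies $\pi(X)\le\pi(X')$.
* **(QCO)** $\pi(\lambda X+(1-\lambda)X')\le\pi(X)\vee\pi(X')$ for real $\lambda\in[0,1]$.
* **(REG)** $\pi(X)=\pi(X')$ on $G$ whenever $G\in\mathcal G$ and $X\mathbf 1_G=X'\mathbf 1_G$.
* **(CFB)** $X_n\uparrow X$ a.s. implies $\pi(X_n)\uparrow\pi(X)$ a.s.
* **(LSC)** $\{\xi\mid\pi(\xi)\le Y\}$ is $\sigma$-closed for every $Y\in\bar L^0_{\mathcal G}$.
* **(CL)** If $X_\alpha\to X$ in $|\sigma|$, $Y_\alpha\to Y$ in probability in $\bar L^0_{\mathcal G}$, and $\pi(X_\alpha)\le Y_\alpha$, then $\pi(X)\le Y$.
* **(EVQ)** $\{\xi\mid\pi(\xi)\le Y\}$ is evenly convex for every $Y\in\bar L^0_{\mathcal G}$.
* **(EVQ$^<$)** $\{\xi\mid\pi(\xi)<Y\text{ on }B\}$ is evenly convex for every $Y\in\bar L^0_{\mathcal G}$ and $B\in\mathcal G$.

Our (QCO) is weaker than that of [FM11], where $\lambda$ is $\mathcal G$-measurable. Together (QCO) and (LSC) imply (EVQ), and (EVQ) implies (QCO).

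A *Banach function space* is a solid space with $L^\infty\subseteq L\subseteq L^1$ and a complete lattice norm. In that case $L^*$ carries the norm $\|Z\|_*=\sup_{\|\xi\|\le1}E|Z\xi|$, which is finite. A set $C\subseteq L$ is *downward closed* if $C-L_+\subseteq C$.

**Definition 3.** The lattice $L$ has property **(OW)** if every convex, downward closed set that contains the a.s. limits in $L$ of its increasing sequences is $\sigma$-closed. A Banach function space is *standard* if it has (OW), $\mathcal F$ is countably generated up to null sets, and $L$ or $L^*$ has order continuous norm.

In a solid space, the sets in Definition 3 are closed under dominated a.s. convergence: consider $\inf_{k\ge n}X_k$. Hence (OW) holds in the following spaces:

* Banach function spaces with order continuous norm, by Mazur's theorem. These include $L^p$ for $p<\infty$ and the Morse spaces.
* $L^\infty$, by the Krein–Šmulian theorem [FS16, Appendix A].
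* Orlicz spaces over an atomless space, for a pair of finite conjugate Young functions one of which satisfies $\Delta_2$ [GLX19].

All these spaces are standard when $\mathcal F$ is countably generated up to null sets. Property (OW) fails when neither Young function satisfies $\Delta_2$ [GLX19, Lemma 3.6].

### 2.1 The representation theorems and their consequences

Let $\mathcal T$ be the set of positive linear operators $T:L\to L^1_{\mathcal G}$ for which there is $Z_T\in L^*_+$ with $E[T\xi]=E[Z_T\xi]$ for all $\xi\in L$. Then
$$E|T\xi|\le E[Z_T|\xi|].\tag{3}$$
By (D), $\mathbf 1_DT\in\mathcal T$ for every $D\in\mathcal G$. The set $\mathcal T$ contains $0$ and the operators $E[Z\,\cdot\,|\mathcal G]$ with $Z\in L^*_+$.

For finite $\mathcal G$-measurable $Y$ define
$$R(Y,T):=\inf_{\xi\in L}\ \pi(\xi)|_{\{T\xi\ge Y\}},\qquad R^-(Y,T):=\sup_{n\ge1}R(Y-\tfrac1n,T).\tag{4}$$
Always $R^-(TX,T)\le R(TX,T)\le\pi(X)$.

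**Theorem 4.** *A map $\pi:L\to\bar L^0_{\mathcal G}$ is (MON), (QCO) and (CL) if and only if*
$$\pi(X)=\sup_{T\in\mathcal T}R^-(TX,T)\qquad\text{for all }X\in L.\tag{5}$$
*In that case (2) holds as well.*

**Proposition 5.** *Let $\pi$ be (MON) and (QCO). Then (CL) $\Rightarrow$ (LSC) $\Rightarrow$ (CFB). If $\pi$ is (REG), then (LSC) $\Rightarrow$ (CL). If $L$ has (OW), all three are equivalent.*

Thus on $L^p$, $1\le p\le\infty$, over any probability space, (5) characterizes the monotone quasiconvex maps that are continuous from below. We do not know whether (LSC) implies (CL) for non-regular monotone quasiconvex maps on the Orlicz spaces that lack (OW).

**Theorem 6.** *Let $L$ be a Banach function space, and suppose that (a) $\pi$ is (REG), or (b) $L$ is standard. Then:*

1. *Formula (2) holds for all $X$ if and only if $\pi$ is (MON) and (EVQ).*
2. *For every $X$ there is $T\in\mathcal T$ with $\pi(X)=R(TX,T)$ if and only if $\pi$ is (MON) and (EVQ$^<$).*

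*The "only if" parts hold for every $L$ and $\pi$.*

For regular maps the operators can be replaced by probabilities. Let $\mathcal P_{\mathcal G}=\{Q\in\mathcal P\mid Q=\mathbb P\text{ on }\mathcal G\}$.

**Proposition 7.** *Let $\pi$ be (REG) and $X\in L$. Every $K(X,Q)$ with $Q\in L^*\cap\mathcal P$ equals some $R(TX,T)$, and every $R(TX,T)$ is dominated by some such $K(X,Q)$. If $L\subseteq L^1$, the supremum in (1) is unchanged when it is restricted to $L^*\cap\mathcal P_{\mathcal G}$.*

Theorem 4 and Propositions 5 and 7 contain the theorem of Frittelli and Maggis. For $L\subseteq L^1$ they also give [FM11, Corollary 9] without its additional hypothesis. Theorem 6(a) identifies all regular maps on a Banach function space for which (1) is true.

Cash additivity, required only for constants, turns (2) into a Fenchel formula. For regular maps this is known from [DS05]. For the classical duality of convex operators see [KK95].

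**Corollary 8.** *Let $1\in L$. Let $\pi$ be finite valued, satisfy (2), and satisfy $\pi(X+m)=\pi(X)+m$ for $m\in\mathbb R$. Then*
$$\pi(X)=\sup_S\{SX-\pi^*(S)\},\qquad\pi^*(S):=\sup_{\xi\in L}\{S\xi-\pi(\xi)\},$$
*where $S$ runs over the Markov operators $S\xi=T\xi/T1$ with $T\in\mathcal T$ and $T1>0$.*

## 3 Preliminary results

### 3.1 Properties of $R(Y,T)$

The following facts are immediate from (4).

* **(R1)** $R(Y,T)\le R(Y',T)$ on $\{Y\le Y'\}$, and likewise for $R^-$.
* **(R2)** $R(Y,T)\ge V$ on $D$ if and only if $T\xi<Y$ on $D\cap\{\pi(\xi)<V\}$ for every $\xi$.
* **(R3)** If $R(Y,T)>V$ on $D$, then $T\xi<Y$ on $D\cap\{\pi(\xi)\le V\}$ for every $\xi$.
* **(R4)** $R(TX,T)\ge\inf_\xi\pi(\xi)$, with equality on any $D$ such that $\mathbf 1_DT=0$. Also $R^-(0,0)=\inf_\xi\pi(\xi)$.

### 3.2 Separation of level families

A *level family* is a map $A:L\to\mathcal G$ such that
$$\xi\le\xi'\ \Rightarrow\ A(\xi')\subseteq A(\xi),\qquad A(\xi)\cap A(\xi')\subseteq A(\lambda\xi+(1-\lambda)\xi')\quad(0\le\lambda\le1).$$
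Equivalently, the sets $C_B:=\{\xi\mid B\subseteq A(\xi)\}$, $B\in\mathcal G$, are downward closed and convex. The main example is $A(\xi)=\{\pi(\xi)\le c\}$, for $\pi$ satisfying (MON) and (QCO).

We call $A$ *continuous from below* if $\xi_n\uparrow\xi$ implies $A(\xi)=\bigcap_nA(\xi_n)$. We say that $X$ is *outside $A$ on $B$* if $\mathbb P(B)>0$, $B\cap A(X)=\emptyset$, and $B\subseteq A(\eta)$ for some $\eta\in L$.

The next lemma is the key step.

**Lemma 9.** *Let $X$ be outside the level family $A$ on $B$. Suppose that there are $Z\in L^*_+$ and $\delta>0$ such that*
$$x\in L_+,\quad E[Zx]<\delta\quad\Longrightarrow\quad\mathbb P(B\setminus A(X-x))\ge\delta.\tag{6}$$
*Then there are $T\in\mathcal T$, $\varepsilon>0$ and a nonnull $D\subseteq B$ in $\mathcal G$ such that*
$$T\xi\le TX-\varepsilon\quad\text{on }D\cap A(\xi),\quad\text{for every }\xi\in L.$$

**Proof.** Let $\mathcal E$ be the vector space of $\mathcal G$-measurable step functions $\Omega\to L$, modulo null sets. Write its elements as $s=\sum_j\mathbf 1_{G_j}\otimes x_j$, where $(G_j)$ is a finite partition into nonnull sets.

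For a real $\mathcal G$-measurable step function $h\ge0$, refine the partition so that $h=\sum_jh_j\mathbf 1_{G_j}$, and set
$$N(s,h):=\max_j(x_j-h_j)^+\in L^0_{\mathcal F},\qquad q(s):=\inf_h\big\{E[h]+E[ZN(s,h)]\big\}.$$
The variable $N(s,h)$ does not depend on the partition, and it is subadditive and positively homogeneous in $(s,h)$. Hence $q$ is a finite sublinear functional on $\mathcal E$. For $x\in L_+$, $G\in\mathcal G$ and $n\ge0$, the choices $h=0$ and $h=n\mathbf 1_G$ give
$$q(-\mathbf 1_G\otimes x)=0,\qquad q(\mathbf 1_G\otimes x)\le n\mathbb P(G)+E[Z(x-n)^+].\tag{7}$$

Let $\mathcal C$ consist of the elements $\sum_j\mathbf 1_{B_j}\otimes(X-\xi_j)$, where $(B_j)$ is a finite partition of $B$ and $B_j\subseteq A(\xi_j)$. It contains $\mathbf 1_B\otimes(X-\eta)$. It is convex, as one sees by passing to common refinements.

*Step 1: $q$ is bounded away from zero on $\mathcal C$.* Choose $t>0$ with $tE[Z]\le\delta/2$, and put $\kappa=\min(\delta/2,t\delta)$. Suppose that $E[h]+E[ZN(s,h)]<\kappa$ for some $s\in\mathcal C$ and some $h$. Refine the partition so that $h=h_j$ on $B_j$, and put
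$$J=\{j\mid h_j\le t\},\qquad x=\max_{j\in J}(X-\xi_j)^+\in L_+,$$
with $x=0$ if $J$ is empty. Then $x\le N(s,h)+t$, so $E[Zx]<\delta$. For $j\in J$ we have $X-x\le\xi_j$, and so $B_j\subseteq A(X-x)$. Therefore
$$\mathbb P(B\setminus A(X-x))\le\mathbb P(h>t)<\kappa/t\le\delta,$$
contrary to (6). Thus $q\ge\kappa$ on $\mathcal C$.

*Step 2: the operator.* The Mazur–Orlicz theorem [MO53] states that for a sublinear $q$ and a nonempty convex $\mathcal C$ there is a linear $\mu\le q$ with $\inf_{\mathcal C}\mu=\inf_{\mathcal C}q$. Take such a $\mu$.

Let $x\in L_+$. By (7), the additive set function $G\mapsto\mu(\mathbf 1_G\otimes x)$ is nonnegative and tends to $0$ as $\mathbb P(G)\to0$. It therefore has a density $Tx\in L^1_{\mathcal G}$. This defines a positive linear operator on $L$ with
$$\mu(\mathbf 1_G\otimes x)=E[\mathbf 1_GTx].$$
Taking $n=0$ in (7) gives $E[Tx]\le E[Zx]$ for $x\ge0$. So $T\in\mathcal T$ by (D).

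*Step 3: localization.* For $s\in\mathcal C$ put $g_s=\sum_j\mathbf 1_{B_j}T(X-\xi_j)$. Then $E[g_s]=\mu(s)\ge\kappa$. The step function equal to $s$ on $\{g_s\le g_{s'}\}$ and to $s'$ elsewhere belongs to $\mathcal C$. So the family $(g_s)$ is closed under finite minima.

Its infimum $g$ is thus the limit of a decreasing sequence from the family, and $E[g]\ge\kappa$. Put $\varepsilon=\kappa/2$ and $D=\{g>\varepsilon\}$, a nonnull subset of $B$. For any $\xi$, the element
$$\mathbf 1_{B\cap A(\xi)}\otimes(X-\xi)+\mathbf 1_{B\setminus A(\xi)}\otimes(X-\eta)$$
belongs to $\mathcal C$. Hence $T(X-\xi)\ge g>\varepsilon$ on $D\cap A(\xi)$. ∎

**Lemma 10.** *Let $L$ have (OW), let the level family $A$ be continuous from below, and let $X$ be outside $A$ on $B$. Then (6) holds for some $Z$ and $\delta$.*

**Proof.** Put $u=(X-\eta)^+$, so that $B\subseteq A(X-u)$. Define
$$r(\xi):=\inf_{m\in\mathbb Q,\ m\ge0}m|_{A(\xi-mu)}.$$
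For real $m\ge0$,
$$\{r(\xi)<m\}\subseteq A(\xi-mu)\subseteq\{r(\xi)\le m\}.$$
These inclusions show that $r$ is increasing and convex, and that $\xi_n\uparrow\xi$ implies $r(\xi_n)\uparrow r(\xi)$. Moreover $r(X)\le1$ on $B$, and
$$\{r(X)=0\}\subseteq\bigcap_nA(X-u/n)=A(X).$$
Hence $a:=E[\mathbf 1_Br(X)]$ lies in $(0,1]$.

By monotone convergence and (OW), the set $C=\{\xi\mid E[\mathbf 1_Br(\xi)]\le a/2\}$ is closed. It does not contain $X$. So there are $Z\in L^*_+$ and $\delta\in(0,a/2]$ such that $X-x\notin C$ whenever $x\in L_+$ and $E[Zx]<\delta$. For such $x$, the variable $r(X-x)$ is at most $1$ on $B$ and vanishes on $A(X-x)$. Consequently
$$\delta\le a/2<E[\mathbf 1_Br(X-x)]\le\mathbb P(B\setminus A(X-x)).\qquad∎$$

**Lemma 11.** *Let $B_0\in\mathcal G$. For $B\subseteq B_0$ in $\mathcal G$, let $\mathcal K_B\subseteq L$ be convex and downward closed, with $\mathcal K_{B\cup B'}=\mathcal K_B\cap\mathcal K_{B'}$. Then*
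$$\bar A(\xi):=\bigcup\{B\subseteq B_0\mid\xi\in\operatorname{cl}\mathcal K_B\}$$
*is a level family, continuous from below.*

**Proof.** The sets $\operatorname{cl}\mathcal K_B$ are convex and downward closed, and they decrease as $B$ increases. So $\bar A$ is a level family.

If $\zeta\in\mathcal K_B$ and $\zeta'\in\mathcal K_{B'}$, then $\zeta\wedge\zeta'\in\mathcal K_{B\cup B'}$ and
$$|\zeta\wedge\zeta'-\xi|\le|\zeta-\xi|+|\zeta'-\xi|.$$
Taking closures in $|\sigma|$, we see that $\{B\mid\xi\in\operatorname{cl}\mathcal K_B\}$ is closed under finite unions.

Now let $\xi_n\uparrow\xi$, let $D=\bigcap_n\bar A(\xi_n)$ be nonnull, and let $\varepsilon>0$. Choose $B_n$ with $\xi_n\in\operatorname{cl}\mathcal K_{B_n}$ and $\mathbb P(D\setminus B_n)<\varepsilon2^{-n}$. Put $B=\bigcap_nB_n$. Every $\xi_n$ lies in $\operatorname{cl}\mathcal K_B$, and so does $\xi$ by dominated convergence. Thus $\mathbb P(D\setminus\bar A(\xi))\le\varepsilon$. This gives $D\subseteq\bar A(\xi)$, and the reverse inclusion follows from monotonicity. ∎

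The last lemma is a classical property of evenly convex sets.

**Lemma 12.** *If $C$ is evenly convex and $0\in\operatorname{cl}C$, then $tC\subseteq C$ for $0<t\le1$.*

**Proof.** Suppose that $\xi\in C$ and $t\xi\notin C$. Choose $Z$ with $E[Z\,\cdot\,]<tE[Z\xi]$ on $C$. Since $0\in\operatorname{cl}C$, we get $E[Z\xi]\ge0$. This contradicts $E[Z\xi]<tE[Z\xi]$. ∎

## 4 Proofs of the main results

Both representations are reduced to a separation problem in the same way. Let $H(X)\le\pi(X)$ be the right hand side of (2) or of (5), and suppose that $H(X)\ne\pi(X)$. By (R4), $H(X)\ge\inf_\xi\pi(\xi)$. So there are $c\in\mathbb Q$ and $\eta\in L$ such that
$$B:=\{H(X)<c<\pi(X)\}\cap\{\pi(\eta)\le c\}\tag{8}$$
is nonnull. Then $X$ is outside $A(\xi)=\{\pi(\xi)\le c\}$ on $B$. It remains to separate $X$ from $A$ by an operator on a nonnull part of $B$.

### 4.1 Proof of Theorem 4

Assume (MON), (QCO) and (CL), and suppose that (5) fails at $X$. Take $B$ as in (8).

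We claim that (6) holds for some $Z$ and $\delta$. Otherwise, for each $\alpha=(Z,\delta)$ there is $x_\alpha\in L_+$ with $E[Zx_\alpha]<\delta$ and $\mathbb P(B\setminus A(X-x_\alpha))<\delta$. Direct the pairs by increasing $Z$ and decreasing $\delta$. Then $X-x_\alpha\to X$ in $|\sigma|$, and
$$\pi(X-x_\alpha)\le c|_{B\cap A(X-x_\alpha)}\longrightarrow c|_B\quad\text{in probability}.$$
By (CL), $\pi(X)\le c$ on $B$, which is false. This proves the claim.

Take $T$, $\varepsilon$ and $D$ from Lemma 9. If $1/n<\varepsilon$, then (R2) gives $R(TX-1/n,T)\ge c$ on $D$. This contradicts (8) and proves (5). Formula (2) follows because $R^-(TX,T)\le R(TX,T)\le\pi(X)$.

Conversely, assume (5). Each $T$ is positive and satisfies $T(\lambda X+(1-\lambda)X')\le TX\vee TX'$. So (R1) yields (MON) and (QCO).

Let $X_\alpha$ and $Y_\alpha$ be as in (CL), and fix $T$ and $n$. By (3), the probability of $\{TX_\alpha\ge TX-1/n\}$ tends to $1$. On that set,
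$$R(TX-1/n,T)\le\pi(X_\alpha)\le Y_\alpha.$$
Hence $R(TX-1/n,T)\le Y$. Taking suprema gives $\pi(X)\le Y$. ∎

### 4.2 Proof of Proposition 5

Under (CL), the lower level sets are convex and $|\sigma|$-closed, hence $\sigma$-closed. Under (LSC), if $X_n\uparrow X$, then $X_n\to X$ in $\sigma$, and so $\pi(X)\le\sup_n\pi(X_n)$. This gives (CFB).

For the converse implications, let $X_\alpha$ and $Y_\alpha$ be as in (CL). Suppose that $\{Y<c<\pi(X)\}$ is nonnull for some real $c$, and put $A(\xi)=\{\pi(\xi)\le c\}$. We have $\mathbb P(\{Y<c\}\setminus A(X_\alpha))\to0$. So for some $\eta$ among the $X_\alpha$, the set $B=\{Y<c<\pi(X)\}\cap A(\eta)$ is nonnull. With $B_\alpha=B\cap A(X_\alpha)$ we have $\mathbb P(B\setminus B_\alpha)\to0$.

Assume (REG) and (LSC). The variables
$$X'_\alpha=\mathbf 1_{B_\alpha}X_\alpha+\mathbf 1_{B\setminus B_\alpha}\eta+\mathbf 1_{B^c}X$$
converge to $X$ in $|\sigma|$ and satisfy $\pi(X'_\alpha)\le c\mathbf 1_B+\pi(X)\mathbf 1_{B^c}$. Hence $\pi(X)\le c$ on $B$, a contradiction. Note that the level used here is finite when $\pi$ is finite valued.

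Assume instead (OW) and (CFB). Lemma 10 gives $Z$ and $\delta$ satisfying (6). Put $x_\alpha=(X-X_\alpha)^+$. Then $E[Zx_\alpha]\to0$ and $B_\alpha\subseteq A(X-x_\alpha)$, which contradicts (6). ∎

### 4.3 Proof of Theorem 6

**Proposition 13.** *Let $L$ be a Banach function space and let $A$ be a level family whose sets $C_B$ are all evenly convex. Suppose that*

*(a) $G\cap A(\xi)=G\cap A(\xi')$ whenever $G\in\mathcal G$ and $\xi\mathbf 1_G=\xi'\mathbf 1_G$, or*

*(b) $L$ is standard.*

*If $X$ is outside $A$ on $B_0$, then there are $T\in\mathcal T$ and a nonnull $D\subseteq B_0$ in $\mathcal G$ such that $T\xi<TX$ on $D\cap A(\xi)$ for every $\xi$.*

**Proof.** By translation we may assume $X=0$. Fix $\eta\in C_{B_0}$.

**Case (a).** Choose $Z\in L^*$ with $E[Z\xi]<0$ on $C_{B_0}$. If $0\notin\operatorname{cl}C_{B_0}$, choose it so that the supremum of $E[Z\xi]$ over $C_{B_0}$ is negative. Since $C_{B_0}$ is nonempty and downward closed, $Z\ge0$. Put $T=E[Z\,\cdot\,|\mathcal G]$.

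Suppose that no nonnull $D$ works for this $T$. Then the sets $A(\xi)\cap\{T\xi\ge0\}$ cover $B_0$. So there are a countable partition $(B_n)$ of $B_0$ and $\xi_n\in C_{B_n}$ with $T\xi_n\ge0$ on $B_n$.

If $0\notin\operatorname{cl}C_{B_0}$, consider
$$\zeta_N=\sum_{n\le N}\mathbf 1_{B_n}\xi_n+\mathbf 1_{\bigcup_{n>N}B_n}\eta.$$
These variables lie in $C_{B_0}$ by (a), and $\liminf_NE[Z\zeta_N]\ge0$. This contradicts the choice of $Z$.

If $0\in\operatorname{cl}C_{B_0}$, then $0\in\operatorname{cl}C_{B_n}$ for every $n$. Choose $t_n\in(0,1]$ with $\sum_nt_n\|\xi_n\|<\infty$. By Lemma 12, $t_n\xi_n\in C_{B_n}$. So $\zeta=\sum_nt_n\mathbf 1_{B_n}\xi_n$ belongs to $L$, and to $C_{B_0}$ by (a). But $T\zeta\ge0$, so $E[Z\zeta]\ge0$, again a contradiction.

**Case (b).** *Step 1: reduction to a boundary point.* Apply Lemma 11 with $\mathcal K_B=C_B$. The resulting family satisfies $\bar A(\xi)\supseteq B_0\cap A(\xi)$. If $B_0\setminus\bar A(0)$ is nonnull, then $0$ is outside $\bar A$ on this set, and Lemmas 10 and 9 finish the proof.

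Otherwise we may shrink $B_0$ and assume that $0\in\operatorname{cl}C_{B_0}$. By Lemma 12, $tC_B\subseteq C_B$ for all $B\subseteq B_0$ and $t\in(0,1]$.

*Step 2: separating one direction at a time.* Now let $\mathcal K_B=\bigcup_{n\ge1}nC_B$. This union is increasing, so the sets $\mathcal K_B$ satisfy the hypotheses of Lemma 11. Let $\bar A$ denote the new level family. Then
$$\bar A(t\zeta)=\bar A(\zeta)\supseteq B_0\cap A(\zeta)\qquad(t>0).$$
Define
$$\mathcal N=\{T\in\mathcal T\mid T\zeta\le0\text{ on }B_0\cap A(\zeta)\text{ for all }\zeta\},$$
$$M=\{(\xi,B)\in L\times\mathcal G\mid B\subseteq B_0\cap A(\xi),\ \mathbb P(B)>0\}.$$
We claim that for each $(\xi,B)\in M$ there is $T\in\mathcal N$ with $E[\mathbf 1_BT\xi]<0$.

Let $B'\subseteq B$ be nonnull. As $0\notin C_{B'}$, there is $Z\in L^*$ with $E[Z\,\cdot\,]<0$ on $C_{B'}$. This functional is nonpositive on $\operatorname{cl}\mathcal K_{B'}$. It is positive at $-\xi$, because $\xi\in C_{B'}$. So $-\xi\notin\operatorname{cl}\mathcal K_{B'}$.

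It follows that $B\cap\bar A(-\xi)=\emptyset$. Since $B\subseteq\bar A(\xi)$, the point $-\xi$ is outside $\bar A$ on $B$. Lemmas 10 and 9 give $T'\in\mathcal T$, $\varepsilon>0$ and a nonnull $D\subseteq B$ with
$$T'\zeta\le-T'\xi-\varepsilon\quad\text{on }D\cap\bar A(\zeta),\quad\text{for all }\zeta.$$
Replacing $\zeta$ by $n\zeta$ and letting $n\to\infty$ shows that $T=\mathbf 1_DT'$ belongs to $\mathcal N$. Taking $\zeta=\xi$ gives $T\xi\le-\varepsilon/2$ on $D$. This proves the claim.

*Step 3: one operator for all directions.* The space $(L,|\sigma|)$ is a continuous image of a separable metric space. If $L$ has order continuous norm, take $L$ with its norm. If $L^*$ has order continuous norm, take the disjoint union of the balls $\{\|\xi\|\le k\}$, $k\in\mathbb N$, each with convergence in probability. Continuity then follows from the estimate, valid on the $k$-th ball for $Z\in L^*_+$,
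$$E[Z|\xi-\xi'|]\le\varepsilon E[Z]+2k\|Z\mathbf 1_{\{|\xi-\xi'|>\varepsilon\}}\|_*.$$
The metric $\mathbb P(B\triangle B')$ on $\mathcal G$ is separable too. Hence every subset of $L\times\mathcal G$ is Lindelöf.

By (3), the sets $\{(\xi,B)\mid E[\mathbf 1_BT\xi]<0\}$, $T\in\mathcal N$, are open. By Step 2 they cover $M$. So countably many of them cover $M$, say those given by $T_1,T_2,\dots$.

Choose $a_n>0$ with $\sum_na_n\|Z_{T_n}\|_*<\infty$. By (3), $T=\sum_na_nT_n$ is well defined and belongs to $\mathcal T$. For $(\xi,B)\in M$, all the numbers $E[\mathbf 1_BT_n\xi]$ are nonpositive and at least one is negative. Thus $E[\mathbf 1_BT\xi]<0$. This means that $T\xi<0$ on $B_0\cap A(\xi)$ for every $\xi$, so $D=B_0$ works. ∎

**Proof of Theorem 6, part 1.** Assume (MON) and (EVQ), and suppose that (2) fails at $X$. Take $B$ as in (8). For $A(\xi)=\{\pi(\xi)\le c\}$, each $C_{B'}$ is the lower level set at $c|_{B'}$, so it is evenly convex. Proposition 13 and (R2) give $R(TX,T)\ge c$ on a nonnull subset of $B$, contrary to (8).

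Conversely, assume (2). Then (MON) follows from (R1). If $\pi(X)\le Y$ fails, then $D=\{R(TX,T)>Y\}$ is nonnull for some $T$. By (R3), every $\xi$ with $\pi(\xi)\le Y$ satisfies $T\xi<TX$ on $D$. So the functional $E[\mathbf 1_DT\,\cdot\,]$, which is given by an element of $L^*$, separates $X$ from the level set.

**Part 2.** Assume (MON) and (EVQ$^<$), and fix $X$. Then $A(\xi)=\{\pi(\xi)<\pi(X)\}$ is a level family with evenly convex sets $C_B$, and $A(X)=\emptyset$. Put $W=\bigcup_\xi A(\xi)$. Every nonnull subset of $W$ in $\mathcal G$ contains a set on which $X$ is outside $A$.

By Proposition 13 and exhaustion, $W$ is a countable disjoint union of sets $D_n$, with operators $T_n$ as in that proposition. Choose $a_n>0$ with $\sum_na_n\|Z_{T_n}\|_*<\infty$. Then $T=\sum_na_n\mathbf 1_{D_n}T_n$ belongs to $\mathcal T$, and $T\xi<TX$ on $A(\xi)$ for every $\xi$. By (R2), $R(TX,T)=\pi(X)$.

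Conversely, attainment at every point implies (2), hence (MON). Let $\pi(X)=R(TX,T)$, and suppose that $\pi(X)\ge Y$ on a nonnull $D\subseteq B$. By (R2), every $\xi$ with $\pi(\xi)<Y$ on $B$ satisfies $T\xi<TX$ on $D$. So $E[\mathbf 1_DT\,\cdot\,]$ gives the required separation. ∎

### 4.4 Proofs of Proposition 7 and Corollary 8

**Proof of Proposition 7.** Let $Q\in L^*\cap\mathcal P$ have density $Z$, and put $T=E[Z\,\cdot\,|\mathcal G]$. The constraint in (1) is equivalent to $T\xi\ge TX$ a.s. Given any $\xi$, put $G=\{T\xi\ge TX\}$. Then $\xi'=\xi\mathbf 1_G+X\mathbf 1_{G^c}$ satisfies the constraint, and $\pi(\xi')\le\pi(\xi)|_G$ by (REG). Hence $K(X,Q)=R(TX,T)$.

Now let $T\in\mathcal T$ be arbitrary, and put $W=\{R(TX,T)>\inf_\xi\pi(\xi)\}$. If $W$ is null, any $Q$ will do. Otherwise $W$ is a countable union of nonnull sets of the form
$$D=\{R(TX,T)>c\}\cap\{\pi(\eta)\le c\}.$$
Let $G\in\mathcal G$, $\zeta\in L$ and $k\in\mathbb Z$. By (REG) and (R3),
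$$T\eta+kT(\zeta\mathbf 1_{G^c})<TX\quad\text{on }D\cap G.$$
Since $k$ is arbitrary, $T(\zeta\mathbf 1_{G^c})=0$ on $W\cap G$. Using this for $G$ and for $G^c$, we get
$$\mathbf 1_WT(\zeta\mathbf 1_G)=\mathbf 1_{W\cap G}T\zeta.$$
Taking expectations shows that $\mathbf 1_WT=E[Z\,\cdot\,|\mathcal G]$ with $Z=Z_{\mathbf 1_WT}$. Also $Z\ne0$, because $T\eta<TX$ on $D$. For $dQ/d\mathbb P=Z/E[Z]$, the first paragraph gives $K(X,Q)=R(TX,T)$ on $W$. Off $W$, both sides equal $\inf_\xi\pi(\xi)$ by (R4).

Finally, let $L\subseteq L^1$ and let $Q\in L^*\cap\mathcal P$ have density $Z$. Put $G_n=\{E[Z|\mathcal G]>1/n\}$, and let $Q_n$ have density
$$\mathbf 1_{G_n}Z/E[Z|\mathcal G]+\mathbf 1_{G_n^c}\le nZ+1.$$
Then $Q_n\in L^*\cap\mathcal P_{\mathcal G}$, and $K(X,Q_n)=K(X,Q)$ on $G_n$ by the first paragraph. Off $\bigcup_nG_n$ we have $K(X,Q)=\inf_\xi\pi(\xi)$. Therefore $K(X,Q)\le\sup_nK(X,Q_n)$. ∎

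**Proof of Corollary 8.** The inequality $SX-\pi^*(S)\le\pi(X)$ holds by definition. Fix $T\in\mathcal T$ and $c\in\mathbb Q$, and put $D=\{R(TX,T)>c\}$. By (R3), for all $\xi\in L$ and $m\in\mathbb Q$,
$$T\xi-mT1<TX\quad\text{on }D\cap\{\pi(\xi)-c\le m\}.$$
Taking $\xi=X$ and $m$ large shows that $T1>0$ on $D$. Taking the infimum over $m$ gives
$$T\xi-TX\le(\pi(\xi)-c)T1\quad\text{on }D.$$
Off $D$, replace $T$ by $E_Q[\,\cdot\,]$ for some $Q\in L^*\cap\mathcal P$. The resulting operator $S=T/T1$ satisfies $SX-\pi^*(S)\ge c$ on $D$. The conclusion follows from (2). ∎

## 5 Appendix: on the hypotheses

**Example 14 (conditional expectations do not suffice).** Let $\Omega=[0,1]^{\mathbb N}\times\{0,1\}$, with independent uniform coordinates $s=(s_0,s_1,\dots)$ and $y$. Let $\mathcal G=\sigma(s)$, and let $\theta$ be the left shift. On $L=L^p$ define
$$\pi(X)(s)=s_0X(\theta s,1)+(1-s_0)X(\theta s,0).$$
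This map belongs to $\mathcal T$, with $Z_\pi=1$, so it is (MON) and (LSC). It is conditionally quasiconvex, since $\pi(\Lambda X)=(\Lambda\circ\theta)\pi(X)$ for bounded $\mathcal G$-measurable $\Lambda$. Thus it satisfies every hypothesis of (1) except regularity.

Given $Q$, let $p(s)\in[0,1]$ be a version of $Q(y=1|\mathcal G)$, and put $\zeta=y-p(s)$. Then $E_Q[\zeta|\mathcal G]=0$. On the other hand $\pi(\zeta)=s_0-p(\theta s)\ne0$ a.s., because $s_0$ is independent of $\theta s$. Testing with $X+k\zeta$, $k\in\mathbb Z$, gives $K(X,Q)=-\infty$ for all $X$ and $Q$.

**Example 15 (monotonicity is needed).** For regular maps, [FM11, Remark 10] notes that (MON) can be dropped by allowing signed dual variables. Without regularity this is false.

Let $\Omega=[0,1]$, $\mathcal G=\mathcal F$ and $L=L^2$. Choose an orthonormal family consisting of a vector $e$ and vectors $e_I$ indexed by the dyadic intervals. Put $x_I=e+|I|^2e_I$. The $x_I$ are linearly independent, and their linear span does not contain $e$.

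For a finite sum $\xi=\sum\lambda_Ix_I$, let $A(\xi)=\bigcap\{I\mid\lambda_I\ne0\}$, with $A(0)=\Omega$. For all other $\xi$, let $A(\xi)=\emptyset$. The map $\pi(\xi)=1-\mathbf 1_{A(\xi)}$ is (QCO).

It is also (CL). Indeed, take nets as in (CL). Then $Y\ge0$, and we may suppose that $B=\{Y<1\}$ is nonnull. We have $\mathbb P(B\setminus A(X_\alpha))\to0$. The numbers $\mathbb P(B\setminus I)$, for $I\not\supseteq B$, are bounded away from zero. So $X_\alpha$ eventually lies in the finite dimensional span of $\{x_I\mid I\supseteq B\}$. Hence so does $X$, and $\pi(X)\le Y$.

Let $T:L^2\to L^1$ be any bounded linear operator, define $R$ by (4), and put $D=\{R(Te,T)>0\}$. Apply (R3) to $\xi=0$ and to $\xi=kx_I$, $k\in\mathbb Z$. This gives $Te>0$ on $D$, and $Tx_I=0$ on $D\cap I$. Summing over the intervals of length $2^{-n}$,
$$E[\mathbf 1_DTe]\le2^n4^{-n}\|T\|\longrightarrow0.$$
So $D$ is null for every $T$, although $\pi(e)=1$.

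**Example 16 (separability is needed in Theorem 6(b)).** Let $\Omega=\{-1,1\}^\Gamma$, with $\Gamma$ uncountable and independent symmetric coordinates $r_\gamma$. Take $\mathcal G=\mathcal F$ and $L=L^2$. The functionals $\ell^\pm_\gamma(\xi)=E[(1\pm r_\gamma)\xi]$ are positive. For each $\xi$, they equal $E[\xi]$ for all but countably many $\gamma$.

Let $\mathcal D$ be the set of $\xi$ such that the numbers $\ell^+_\gamma(\xi)$ are all nonpositive and not all zero. Put
$$A(\xi)=\bigcap_{\gamma:\ \ell^-_\gamma(\xi)>0}\{r_\gamma=1\}\quad\text{for }\xi\in\mathcal D,$$
and $A(\xi)=\emptyset$ otherwise. Then $\pi(\xi)=1-\mathbf 1_{A(\xi)}$ is (MON), and $\pi(0)=1$.

For nonnull $B$, the set $\Gamma_B=\{\gamma\mid B\subseteq\{r_\gamma=1\}\}$ is finite. The set $C_B$ is described by
$$\ell^+_\gamma(\xi)\le0\ \ (\gamma\in\Gamma),\qquad\ell^-_\gamma(\xi)\le0\ \ (\gamma\notin\Gamma_B),\qquad E[\xi]+\sum_{\gamma\in\Gamma_B}\ell^+_\gamma(\xi)<0.$$
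Indeed, $\ell^+_\gamma+\ell^-_\gamma=2E$. So, given the weak inequalities, the last expression is nonpositive and vanishes exactly when all $\ell^+_\gamma(\xi)$ vanish. Hence $C_B$ is evenly convex, and $\pi$ is (EVQ).

Suppose that $D=\{R(0,T)>0\}$ is nonnull for some $T\in\mathcal T$. Since $A(-r_\gamma)=\{r_\gamma=1\}$, (R3) gives $Tr_\gamma>0$ on $D\cap\{r_\gamma=1\}$. This set is nonnull for all but finitely many $\gamma$.

On the other hand, $A(-1+\sum_{\gamma\in J}\pm r_\gamma)=\Omega$ for every finite $J$ and every choice of signs. So $\sum_{\gamma\in J}|Tr_\gamma|\le T1$ on $D$. Then $E[\mathbf 1_D|Tr_\gamma|]>0$ for only countably many $\gamma$, a contradiction. Thus (2) fails at $X=0$.

## References

[BCDK16] T. R. Bielecki, I. Cialenco, S. Drapeau, M. Karliczek, Dynamic assessment indices, *Stochastics* 88 (2016).

[CMMM11] S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, L. Montrucchio, Complete monotone quasiconcave duality, *Math. Oper. Res.* 36 (2011).

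[DJK19] S. Drapeau, A. Jamneshan, M. Kupper, A Fenchel–Moreau theorem for $\bar L^0$-valued functions, *J. Convex Anal.* 26 (2019); arXiv:1708.03127.

[DK13] S. Drapeau, M. Kupper, Risk preferences and their robust representation, *Math. Oper. Res.* 38 (2013).

[DM02] A. Daniilidis, J.-E. Martínez-Legaz, Characterizations of evenly convex sets and evenly quasiconvex functions, *J. Math. Anal. Appl.* 273 (2002).

[DS05] K. Detlefsen, G. Scandolo, Conditional and dynamic convex risk measures, *Finance Stoch.* 9 (2005).

[FKV09] D. Filipović, M. Kupper, N. Vogelpoth, Separation and duality in locally $L^0$-convex modules, *J. Funct. Anal.* 256 (2009).

[FM10] M. Frittelli, M. Maggis, Dual representation of quasiconvex conditional maps. Quasiconvex dynamic risk measures, VI World Congress of the Bachelier Finance Society, Toronto, 2010.

[FM11] M. Frittelli, M. Maggis, Dual representation of quasi-convex conditional maps, *SIAM J. Financial Math.* 2 (2011). Numbering as in arXiv:1001.3644.

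[FM14a] M. Frittelli, M. Maggis, Conditionally evenly convex sets and evenly quasi-convex maps, *J. Math. Anal. Appl.* 413 (2014). Numbering as in arXiv:1209.0956.

[FM14b] M. Frittelli, M. Maggis, Complete duality for quasiconvex dynamic risk measures on modules of the $L^p$-type, *Stat. Risk Model.* 31 (2014); arXiv:1201.1788.

[FS16] H. Föllmer, A. Schied, *Stochastic Finance*, 4th ed., de Gruyter, 2016.

[GLX19] N. Gao, D. H. Leung, F. Xanthos, Closedness of convex sets in Orlicz spaces with applications to dual representation of risk measures, *Studia Math.* 249 (2019); arXiv:1610.08806.

[KK95] A. G. Kusraev, S. S. Kutateladze, *Subdifferentials: Theory and Applications*, Kluwer, 1995.

[Kl68] V. Klee, Maximal separation theorems for convex sets, *Trans. Amer. Math. Soc.* 134 (1968).

[MO53] S. Mazur, W. Orlicz, Sur les espaces métriques linéaires II, *Studia Math.* 13 (1953).

[PV90] J.-P. Penot, M. Volle, On quasi-convex duality, *Math. Oper. Res.* 15 (1990).

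[St65] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965).

[Vo98] M. Volle, Duality for the level sum of quasiconvex functions and applications, *ESAIM Control Optim. Calc. Var.* 3 (1998).
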